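# ON THE PARTIAL REGULARITY OF CONVEX ENVELOPES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $E:\mathbf R^n\to\mathbf R$, $n\ge3$, have superlinear growth. We prove that if $E$ is locally $C^{n-1,1}$, then its convex envelope is locally $C^{2,1}$ on a dense open set. Both exponents are optimal. For $E$ of class $C^{n-1,\alpha}$, $\alpha<1$, the envelope may be nowhere $C^2$ in a ball, and for $E$ of class $C^\infty$ it may be nowhere $C^3$ in a ball. The exceptional set may have positive measure, but it is null after almost every positive definite quadratic perturbation of $E$.

## 1. INTRODUCTION

The convex envelope $\operatorname{conv}E$ of a function $E:\mathbf R^n\to(-\infty,\infty]$ is its largest convex minorant. Griewank and Rabier [9] showed that, for finite $E$ with superlinear growth and in several more general situations, the envelope inherits local $C^{1,\alpha}$ regularity, $\alpha\le1$. Their theorem has been refined in [3, 11, 12], and there are parallel results for the homogeneous Monge–Ampère equation [6, 7, 13]. All these results stop at $C^{1,1}$, as they must: the envelope of $(x^2-1)^2$ is not $C^2$.

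In that example, however, smoothness fails at only two points. This raises the question of how smooth $\operatorname{conv}E$ is outside a closed set without interior. For generic $C^\infty$ data, singularity theory gives detailed information, especially in low dimensions [4, 14]. For arbitrary smooth data there is no ellipticity to rely on, the contact set can be very irregular, and we know of no earlier answer.

The answer turns out to depend on the dimension. Write $\mathcal C^r$ for $C^{k,\alpha}_{\rm loc}$, where $r=k+\alpha$ and $0<\alpha\le1$. Thus $\mathcal C^3=C^{2,1}_{\rm loc}$ and $C^n\subset\mathcal C^n$. If $n\ge2$, $r>1$, and $E\in\mathcal C^r(\mathbf R^n)$ is superlinear, then $\operatorname{conv}E$ is of class $\mathcal C^\gamma$ on a dense open set, where

$$
\gamma=\begin{cases}\min(r,2)&\text{if } r<n,\\ \min(r,3)&\text{if } r\ge n.\end{cases}\tag{1.1}
$$

No larger exponent is valid in general. The cases with $\gamma\le2$ are contained in [9]; the remaining cases and the optimality are proved here. For $n\ge3$, a whole derivative is gained when $r$ reaches $n$, and the exponent never improves afterwards.

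In [9], the $C^{1,1}$ barrier is compared with Brezis's threshold $W^{s,p}$, $s<2+1/p$, for the obstacle problem [5]. We show that if $r\ge\max(n,4)$, then on a dense open set the envelope is locally in $W^{s,p}$ for $s<3+1/p$. This too is sharp, even for $C^\infty$ data.

Our main theorem allows contact points on the boundary of the domain of $E$, and applies on any open set where the envelope is differentiable. In particular, it covers the Dirichlet problem for $\det D^2u=0$ on a bounded strictly convex domain. There, a boundary and boundary values of class $\mathcal C^r$ with $r\ge\max(n-1,3)$ give local $C^{2,1}$ regularity on a dense open set.

"Dense" cannot be replaced by "of full measure" in these statements. We therefore add a result for typical data: if $E\in\mathcal C^r(\mathbf R^n)$ is superlinear and $r>2$, then for almost every positive definite quadratic form $Q$, the envelope of $E+Q$ is $\mathcal C^r$ outside a closed null set. In thermodynamic terms, the main theorem concerns the regularity of the compressibility for an arbitrary potential, while this complement also gives uniqueness of the phase decomposition at almost every state for almost every quadratic interaction.

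The closest earlier work known to us is Ancona's study [1] of marginal functions $\inf_z f(x,z)$, which includes an expression for their Hessian when they are $C^{1,1}$. Proposition 2.1 below is a formula of the same kind, based on the versions of Sard's theorem due to Yomdin [18] and Bates [2]. The envelope is a marginal function in about $n^2$ variables, so a direct use of Sard's theorem would not reach $r=n$. We instead treat one contact point at a time, after a partial Legendre transformation of the type used for developable graphs [10]. The resulting Hessian formula yields a one-sided Taylor estimate, and this estimate produces the extra derivative.

Hypotheses and analytic tools are collected in §2. Partial regularity is proved in §3, and its optimality in §4. Quadratic perturbations are treated in §5.

Throughout, $A^+$ is the pseudoinverse of a symmetric matrix $A$, and $\|\cdot\|$ is a fixed norm on the space of affine functions.

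## 2. PRELIMINARIES

We write $u=\operatorname{conv}E$ and assume that

$$
E\not\equiv\infty\ \text{ is lower semicontinuous, and }\ \lim_{|x|\to\infty}E(x)/|x|=\infty.\tag{2.1}
$$

By [9, Theorem 2.1], every $x$ with $u(x)<\infty$ is a convex combination $\sum\lambda_iy_i$ such that $u(x)=\sum\lambda_iE(y_i)$. We call such a combination *optimal*. Consequently, for every affine minorant $L$ of $E$,

$$
F(L):=\{u=L\}=\operatorname{conv}\{E=L\}.\tag{2.2}
$$

By (2.1), this set is compact and depends upper semicontinuously on $L$.

As in [9], $\operatorname{dom}(E)^*$ denotes the set of points where $E$ is touched by an affine minorant. Our smoothness hypothesis is the following.

(2.3) *There are countably many maps $(Y_j,e_j):O_j\to\mathbf R^n\times\mathbf R$ of class $\mathcal C^r$, with $O_j$ open in $\mathbf R^m$, whose images lie in the epigraph of $E$ and cover the graph of $E$ over $\operatorname{dom}(E)^*$.*

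For $E\in\mathcal C^r(\mathbf R^n)$, one takes $m=n$ and the single map $z\mapsto(z,E(z))$. The exponent is required to satisfy

$$
r>2,\qquad r\ge m.\tag{2.4}
$$

We use two known results on critical values.

- If $P$ is a polynomial on $[0,1]^c$ and $\eta>0$, then $P(\{|\nabla P|\le\eta\})$ is covered by intervals of length $\eta$ whose number depends only on $c$ and $\deg P$ (Yomdin [18]; see also [20, Chapter 1]).
- The critical values of a $C^{c-1,1}$ function on $\mathbf R^c$, $c\ge2$, form a null set (Bates [2]).

**Lemma 2.1.** *Let $c\ge2$, and let $\mathcal G$ be the set of functions on $[0,1]^c$ whose derivatives of order $c-1$ are $1$-Lipschitz. Put $\Lambda(g,\eta)=g(\{|\nabla g|\le\eta\})$.*

(a) *For $g\in\mathcal G$, the set $\Lambda(g,\eta)$ is covered by $N=N(c)$ intervals of length $1+\eta$.*

(b) *The measure of the $\eta$-neighborhood of $\Lambda(g,\eta)$ tends to $0$ with $\eta$, uniformly for $g\in\mathcal G$.*

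*Proof.* Part (a) follows from Yomdin's theorem, because $g$ lies within a bounded $C^1$ distance of its Taylor polynomial of degree $c-1$ at $0$. By scaling, (a) holds on a cube of side $\delta$ with intervals of length $\delta^c+\eta\delta$.

For (b), take $g_\nu\in\mathcal G$ with $g_\nu(0)=0$, and $\eta_\nu\to0$. It suffices to show that the measures tend to $0$ along a subsequence. Let $P_\nu$ be the Taylor polynomials.

If the $P_\nu$ are bounded, we may assume that $g_\nu\to g\in\mathcal G$ in $C^1$. The set $\Lambda(g,0)$ is compact, and it is null by Bates's theorem applied to an extension of $g$. Each of its neighborhoods eventually contains $\Lambda(g_\nu,\eta_\nu)$, which settles this case.

Otherwise we may assume that the norms of the $P_\nu$ tend to infinity, and that the normalized polynomials converge to a nonconstant polynomial $P$. The set $\{\nabla P=0\}$ is compact and null. Given $\varepsilon>0$, choose a grid of mesh $\delta$ whose closed cubes meeting this set have total volume at most $\varepsilon$. For large $\nu$, these cubes contain $\{|\nabla g_\nu|\le\eta_\nu\}$. By (a), the measure in question is then at most $N\varepsilon\delta^{-c}(\delta^c+3\eta_\nu)$, which tends to $N\varepsilon$. □

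The next lemma is a Sard theorem with a Lipschitz parameter. The usual statement corresponds to $f(\sigma,b)=g(b)-\sigma$.

**Lemma 2.2.** *Let $I$ be an open interval, $O\subset\mathbf R^c$ an open set, and $f:I\times O\to\mathbf R$ a function such that $f$ and $\nabla_bf$ are continuous. If $c\ge2$, assume also that, locally uniformly, $\nabla_bf$ is Lipschitz in $\sigma$ and $D_b^{c-1}f$ is Lipschitz in $b$. Let $S$ be the set of $\sigma$ for which there is $b=b(\sigma)$ such that*

$$
f(\sigma,b)=0,\qquad\nabla_bf(\sigma,b)=0,\qquad\partial_\sigma f(\sigma,b)\text{ exists and is nonzero}.
$$

*Then $S$ has measure zero.*

*Proof.* After a countable decomposition, we may assume that $S$ lies in a compact interval $I'$, that $b(S)$ lies in a compact cube $K_0\subset O$, and that for some $\kappa>0$,

$$
|f(\tilde\sigma,b(\sigma))|\ge\kappa|\sigma-\tilde\sigma|,\qquad\sigma\in S,\ \tilde\sigma\in I'.
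$$

In particular,

$$
\kappa|\sigma-\tilde\sigma|\le|f(\tilde\sigma,b(\sigma))-f(\tilde\sigma,b(\tilde\sigma))|,\qquad\sigma,\tilde\sigma\in S.\tag{2.5}
$$

If $c=0$, then $S$ has at most one point. Otherwise divide $K_0$ into cubes $K$ of side $\delta$, and put $S_K=\{\sigma\in S:b(\sigma)\in K\}$. It suffices to show that $S_K$ has outer measure $o(\delta^c)$, uniformly in $K$. For $c=1$, this follows from (2.5) and uniform continuity of $\nabla_bf$.

Let $c\ge2$, and normalize $f$ so that both Lipschitz constants are at most $1$. Let $J\subset I'$ be an interval of length at most $h$, and put $g=f(\tau,\cdot)$ for some $\tau\in J$. For $\sigma,\tilde\sigma\in S_K\cap J$ we have

$$
|\nabla g(b(\sigma))|\le h,\qquad
\kappa|\sigma-\tilde\sigma|\le|g(b(\sigma))-g(b(\tilde\sigma))|+\sqrt c\,\delta h.\tag{2.6}
$$

By Lemma 2.1(a), $S_K\cap J$ is covered by $N$ intervals of length $C(\delta^c+\delta h)$. Starting from $J=I'$ and applying this $c$ times, we cover $S_K$ by $N^c$ intervals $J$ of length at most $h=C'\delta^c$.

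For each of them, rescale $K$ to the unit cube and apply Lemma 2.1(b) with $\eta=h\delta^{1-c}=C'\delta$. The values $g(b(\sigma))$, $\sigma\in S_K\cap J$, are covered by intervals of length $\delta h$ whose total length is $o(\delta^c)$. By (2.6), the $\sigma$ corresponding to one such interval form a set of diameter at most $C\delta h$. Hence $S_K$ has outer measure $o(\delta^c)$. □

We apply this to the critical points of a family of functions. Formula (2.7) below would follow from the chain rule if the critical point were a differentiable function of the parameter. We do not even assume that it is continuous.

**Proposition 2.1.** *Assume (2.4), and let $(Y,e):O\to\mathbf R^n\times\mathbf R$ be of class $\mathcal C^r$ on an open set $O\subset\mathbf R^m$. Let $L_\sigma,M_\sigma$ be Lipschitz curves of affine functions such that $L'_\sigma=\theta(\sigma)M_\sigma$ almost everywhere, with $\theta$ scalar. Then the following holds for almost every $\sigma$. If $z$ is a critical point of $e-L_\sigma\circ Y$ with Hessian $A$, and if*

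$$
M_\sigma(Y(z))=0,\qquad v:=\nabla(M_\sigma\circ Y)(z)\in\operatorname{range}A,
$$

*then*

$$
M'_\sigma(Y(z))=-\theta(\sigma)\,v\cdot A^+v.\tag{2.7}
$$

*Proof.* A symmetric matrix has an invertible principal submatrix of order equal to its rank. We may therefore fix a splitting $z=(a,b)\in\mathbf R^{m-c}\times\mathbf R^c$ of the coordinates, and consider only the pairs $(\sigma,z)$ of the statement for which $A$ has rank $m-c$ and $A_{aa}$ is invertible. For these pairs, the kernel of the first $m-c$ rows of $A$ is $\ker A$. By Lindelöf's theorem, it suffices to work near one such pair.

The equation $\nabla_a(e-L\circ Y)=0$ has a locally unique solution $z=Z(L,b)$ of class $\mathcal C^{r-1}$. When $c=m$, this simply means $Z=b$. In both cases $Y\circ Z$ is $C^1$, and by (2.4) it is $\mathcal C^c$ if $c\ge2$. So Lemma 2.2 applies to

$$
f(\sigma,b)=M_\sigma\bigl(Y(Z(L_\sigma,b))\bigr).
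$$

At the pairs considered, $f=0$. Moreover, the range of $D_bZ$ is $\ker A$, which is orthogonal to $v$, so $\nabla_bf=0$. Outside a null set of $\sigma$, we conclude that

$$
0=\partial_\sigma f=M'_\sigma(Y(z))+v\cdot w,\qquad w=\partial_\sigma Z(L_\sigma,b).
$$

Differentiating the equation for $Z$ shows that the first $m-c$ components of $Aw-\theta v=A(w-\theta A^+v)$ vanish. Hence $w-\theta A^+v\in\ker A$, and $v\cdot w=\theta\,v\cdot A^+v$. □

Our last tool converts a one-sided Taylor estimate into regularity.

**Lemma 2.3.** *Let $\phi\in C^{1,1}(I)$, where $I$ is an open interval, and let $0<\alpha\le1$. Suppose that for almost every $s\in I$ and all $h$ with $s+h\in I$,*

$$
\phi(s+h)\le\phi(s)+h\phi'(s)+\tfrac12h^2\phi''(s)+C_0|h|^{2+\alpha}.
$$

*Then $\phi\in C^{2,\alpha}$, and the Hölder constant of $\phi''$ is at most $6C_0/\alpha$.*

*Proof.* Mollification preserves the hypothesis on smaller intervals, so we may assume that $q=\phi''$ is continuous. The hypothesis then reads

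$$
\int_0^12(1-\theta)\,q(s+\theta h)\,d\theta\le q(s)+2C_0|h|^\alpha.
$$

Fix $a\in I$ and $H>6C_0/\alpha$. Let $b$ minimize $q(s)+H|s-a|^\alpha$ on a compact interval containing $a$, and put $h=a-b$. For $0\le\theta\le1$,

$$
q(b+\theta h)\ge q(b)+H|h|^\alpha\bigl(1-(1-\theta)^\alpha\bigr).
$$

Integration gives $\frac{\alpha}{2+\alpha}H|h|^\alpha\le2C_0|h|^\alpha$, so $h=0$. Thus $q(a)\le q(s)+H|s-a|^\alpha$ for all $a,s\in I$. □

## 3. PARTIAL REGULARITY OF CONVEX ENVELOPES

In this section we assume (2.1), (2.3) and (2.4), and put $\gamma=\min(r,3)$. We fix an open ball $B$ on which $u$ is finite and differentiable, hence $C^1$. Our aim is to find a nonempty open subset of $B$ on which $u$ is $\mathcal C^\gamma$. Four lemmas are needed.

For $x\in B$, let $L_x$ be the affine function tangent to $u$ at $x$, and let $F_x=F(L_x)$. For each $\xi$, the function $x\mapsto\max_{y\in F_x}\xi\cdot y$ is upper semicontinuous, so its points of discontinuity form a meager set. Using a countable dense set of $\xi$, we see that $x\mapsto F_x$ is continuous for the Hausdorff distance at each point of a dense set $B_0\subset B$. Put

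$$
d=\max_{x\in B_0}\dim F_x,
$$

and let $x_0\in B_0$ attain the maximum. If $d=n$, then $u$ is affine on a nonempty open subset of $B$. We therefore assume $k=n-d\ge1$.

Place the origin at a point of $B$ in the relative interior of $F_{x_0}$. Choose orthonormal coordinates $x=(x',x'')\in\mathbf R^k\times\mathbf R^d$ in which $F_{x_0}\subset\{x'=0\}$. Write $\pi x=x''$, and let $\nabla'$ be the gradient in $x'$. Fix $\rho>0$ such that

$$
\{0\}\times\{|x''|\le3\rho\}\subset F_{x_0},\qquad
\{|x'|\le\rho\}\times B''\subset B,\quad\text{where } B''=\{|x''|\le2\rho\}.
$$

If $d=0$, the variable $x''$ is absent.

**Lemma 3.1.** *There are an open ball $T\subset\mathbf R^k$ and affine minorants $L^t(x)=t\cdot x'+\ell_t(x'')$ of $E$, $t\in T$, such that $\pi F(L^t)\supset B''$ and*

$$
\ell_t(x'')=\min_{|x'|\le\rho}\,[u(x',x'')-t\cdot x'],\qquad x''\in B''.\tag{3.1}
$$

*For $t\in T$ and $x''\in B''$, one has $x\in F(L^t)$ if and only if $x\in B$ and $\nabla'u(x)=t$. In that case $|x'|\le\rho$ and $L_x=L^t$.*

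*Proof.* For $x$ near $x_0$, the Hausdorff distance between $F_x$ and $F_{x_0}$ is at most $\rho$. Hence $F_x\subset\{|x'|\le\rho\}$ and, by convexity, $\pi F_x\supset B''$.

The function $(u-L_{x_0})(\cdot,x_0'')$ has a strict minimum at $x'=0$. So every $t$ in a small ball $T$ around $\nabla'u(x_0)$ equals $\nabla'u(\bar x)$ for some $\bar x$ near $x_0$. Set $L^t=L_{\bar x}$. This gives (3.1), and shows that the points of $F(L^t)$ above $B''$ lie in $B$ and satisfy $|x'|\le\rho$. At these points $L_x=L^t$, by differentiability.

Conversely, if $x\in B$, $x''\in B''$ and $\nabla'u(x)=t$, then $x'$ minimizes the convex function $(u-L^t)(\cdot,x'')$, whose minimum is $0$. □

By (3.1), $\ell_t(x'')$ is concave and $\rho$-Lipschitz in $t$ for each $x''\in B''$. In particular, $t\mapsto L^t$ is Lipschitz. We next use the maximality of $d$ to exclude corners on a dense family of lines.

**Lemma 3.2.** *Let $\omega\in\mathbf R^k$ be a unit vector. For a dense set of $\tau\in\omega^\perp$, the function $s\mapsto\ell_{\tau+s\omega}(0)$ is differentiable wherever it is defined.*

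*Proof.* For $t\in T$ and $x''\in B''$, consider the interval

$$
J(t,x'')=\{\omega\cdot x':(x',x'')\in F(L^t)\}.
$$

By (3.1), it is the subdifferential at $s=0$ of the convex function $s\mapsto-\ell_{t+s\omega}(x'')$. Its endpoints are limits of difference quotients, hence affine in $x''$. They are bounded by $\rho$ on $B''$, so they are $1$-Lipschitz in $x''$.

Fix rationals $a<b$ and a compact set $T_0\subset T$. Let $\Theta$ be the closed set of those $\tau\in\omega^\perp$ for which some $s$ satisfies

$$
\tau+s\omega\in T_0,\qquad[a,b]\subset J(\tau+s\omega,0).\tag{3.2}
$$

By Baire's theorem, it suffices to show that $\Theta$ has no interior point in $\omega^\perp$.

Suppose that $\tau_1$ is one, and let $s_1$ satisfy (3.2) for $\tau_1$. Choose $x_1=(x_1',0)\in F(L^{\tau_1+s_1\omega})$ with $\omega\cdot x_1'=(a+b)/2$. By Lemma 3.1, $x_1\in B$ and $\nabla'u(x_1)=\tau_1+s_1\omega$.

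For $x$ near $x_1$, we have $\nabla'u(x)=\tau+\tilde s\omega\in T$ with $\tau\in\Theta$. Take $s$ as in (3.2). If $x$ is close enough to $x_1$, then $\omega\cdot x'$ is interior to $J(\tau+s\omega,x'')$. It also belongs to $J(\tau+\tilde s\omega,x'')$, so $s=\tilde s$ by monotonicity of the subdifferential.

Thus $\pi F_x\supset B''$, and the fiber of $F_x$ above $x''$ has more than one point. Hence $\dim F_x>d$ for all $x$ near $x_1$. This contradicts the density of $B_0$. □

For an affine function $L$, put

$$
\psi_j(L,z)=e_j(z)-L(Y_j(z)).
$$

If $L\le E$, this function is nonnegative. We then call $(j,z)$ a *contact* of $L$ when $\psi_j(L,z)=0$, and associate with it

$$
y=Y_j(z),\qquad A=D_z^2\psi_j(L,z)\ge0.
$$

By (2.3), every point of $\{E=L\}$ arises from a contact.

For a positive integer $l$, an *$l$-contact* is a contact such that $j\le l$, $|z|\le l$, $\operatorname{dist}(z,\mathbf R^m\setminus O_j)\ge1/l$, and $A$ has no eigenvalue in $(0,1/l)$. These conditions are closed in $(L,z)$. On the set they define, $A^+$ is continuous and has norm at most $l$.

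Fix a $d$-simplex $\Sigma\subset B''$ with $0$ in its interior.

**Lemma 3.3.** *There are an integer $l$ and an open ball $T'\subset T$ such that, for $t\in T'$, every $x''\in\Sigma$ is a convex combination*

$$
x''=\sum_{i=0}^d\lambda_i\,\pi y_i\tag{3.3}
$$

*in which the $y_i$ arise from $l$-contacts of $L^t$.*

*Proof.* By compactness, the set $T_l$ of those $t$ with this property is closed in $T$. For a given $t$, (2.2) and Lemma 3.1 represent the vertices of $\Sigma$ by finitely many contacts, which are all $l$-contacts for large $l$. With Carathéodory's theorem, this shows that the sets $T_l$ cover $T$. By Baire's theorem, one of them contains a ball. □

The main estimate is contained in the fourth lemma.

**Lemma 3.4.** *The map $t\mapsto L^t$ is of class $\mathcal C^\gamma$ on $T'$. If $r\ge4$, there is a constant $C$ such that*

$$
\partial_\omega^4\ell_t(x'')\le C\tag{3.4}
$$

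*as distributions in $t\in T'$, for all unit vectors $\omega$ and all $x''\in\Sigma$.*

*Proof.* Take a line as in Lemma 3.2. On the interval $I=\{s:\tau+s\omega\in T'\}$, write $L_s=L^{\tau+s\omega}$ and $\ell_s=\ell_{\tau+s\omega}$. Dots denote derivatives in $s$. All constants below are independent of $\tau$ and $\omega$.

*Step 1. A Lipschitz parametrization.* An affine function that is nonnegative on $B''$ is bounded there by twice its value at $0$. By concavity, this applies to differences of one-sided derivatives of $\ell_s$, taken in the appropriate order. Since $\ell_s(0)$ is $C^1$, it follows that $s\mapsto L_s$ is $C^1$, and that $M_s:=\dot L_s=\omega\cdot x'+\dot\ell_s(x'')$ satisfies

$$
\|M_s\|\le C,\qquad\|M_s-M_{\tilde s}\|\le C\,|\dot\ell_s(0)-\dot\ell_{\tilde s}(0)|.
$$

The change of parameter

$$
\sigma=s-\dot\ell_s(0)\tag{3.5}
$$

is an increasing homeomorphism, and $s$, $L$, $M$ are Lipschitz functions of $\sigma$. Denoting derivatives in $\sigma$ by primes, we have $L'=s'M$ almost everywhere. Note that the affine function $M'$ depends only on $x''$.

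*Step 2. The range condition.* For a contact $(j,z)$ of $L_s$, put $v=\nabla(M_s\circ Y_j)(z)$. The function $(\tilde s,\tilde z)\mapsto\psi_j(L_{\tilde s},\tilde z)$ has a minimum at $(s,z)$, so $\nabla_z\psi_j=0$ and $M_s(y)=0$.

By monotonicity, $\ddot L_s$ exists for almost every $s$. For such $s$ and every $\zeta\in\mathbf R^m$,

$$
0\le\psi_j(L_{s+h},z+h\zeta)=\tfrac12h^2\bigl(\zeta\cdot A\zeta-2v\cdot\zeta-\ddot L_s(y)\bigr)+o(h^2).\tag{3.6}
$$

Letting $\zeta$ range over $\ker A$, we obtain $v\in\operatorname{range}A$, that is, $v=AA^+v$. This identity passes to limits of $l$-contacts. Consequently, for *every* $s\in I$, the $l$-contacts in (3.3) can be chosen so that $v_i\in\operatorname{range}A_i$.

*Step 3. The second derivative.* Apply Proposition 2.1 to each of the maps $(Y_j,e_j)$. For almost every $\sigma$, each contact with $v\in\operatorname{range}A$ satisfies

$$
M'(y)=-s'\,v\cdot A^+v.
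$$

Average this over the contacts chosen in Step 2 for $x''=0$. Since $M'(0)=s'-1$ by (3.5), we get

$$
1=s'\Bigl(1+\sum_i\lambda_i\,v_i\cdot A_i^+v_i\Bigr)\le Cs'.
$$

Thus $\sigma$ is also a Lipschitz function of $s$. Hence $L_s$ is $C^{1,1}$ in $s$, with $\|\ddot L_s\|\le C$, and for almost every $s$, every contact satisfies

$$
\ddot L_s(y)=-v\cdot A^+v.\tag{3.7}
$$

*Step 4. One-sided Taylor estimates.* Fix such an $s$ and an $l$-contact of $L_s$. Put $\zeta=A^+v$, so that $|\zeta|\le C$. For $s+h\in I$, define

$$
P_h=L_s+h\dot L_s+\tfrac12h^2\ddot L_s,\qquad R_h=L_{s+h}-P_h.
$$

The affine function $R_h$ depends only on $x''$, and $\|R_h\|\le Ch^2$.

The function $g(h)=\psi_j(P_h,z+h\zeta)$ is defined, with uniformly bounded $\mathcal C^\gamma$ norm, on a fixed interval $|h|\le h_0$. We have $g(0)=g'(0)=0$. Also $g''(0)$ is the bracket in (3.6), which vanishes by (3.7). Hence $g(h)\le C|h|^\gamma$. On the other hand,

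$$
0\le\psi_j(L_{s+h},z+h\zeta)=g(h)-R_h(Y_j(z+h\zeta)),
$$

and so

$$
R_h(y)\le g(h)+C|h|\,\|R_h\|.\tag{3.8}
$$

Averaging as in (3.3) gives $R_h(x'')\le C|h|^\gamma$ for every $x''\in\Sigma$. For $|h|>h_0$, the same bound follows from $\|R_h\|\le Ch^2$. By Lemma 2.3, $\ddot\ell_s(x'')$ is Hölder continuous with exponent $\gamma-2$ and constant $C$. Since $\Sigma$ has interior points, the same is true of $\ddot L_s$.

Now let $r\ge4$. Then $\ddot L_s$ is Lipschitz. Take $s$ at which it is differentiable and (3.7) holds, and repeat the argument with the cubic Taylor polynomial as $P_h$. This time $\|R_h\|\le C|h|^3$ and $\|R_h\|=o(|h|^3)$, while $g$ is bounded in $C^{3,1}$. The inequality $g(h)\ge-o(|h|^3)$, valid for both signs of $h$, forces $g'''(0)=0$. Hence $g(h)\le Ch^4$, and (3.8) gives $R_h(x'')\le Ch^4$ on $\Sigma$. Mollifying in $s$ and letting $h\to0$, we obtain $\partial_s^4\ell_s(x'')\le24C$ as distributions on $I$.

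*Step 5. All lines.* By Lemma 3.2 and continuity of $\ell_t$, these estimates extend to every line meeting $T'$. This gives (3.4). It also shows that the third differences of $t\mapsto L^t$ with increment $h\in\mathbf R^k$ are bounded by $C|h|^\gamma$. For $\gamma<3$, this characterizes $\mathcal C^\gamma$ [16, §2.5]. For $\gamma=3$, it bounds all the derivatives $\partial_\omega^3$, and hence all third derivatives by polarization. □

We can now prove the main result.

**Theorem 3.1.** *Assume (2.1) and (2.3), with $r>2$ and $r\ge m$. Let $\Omega$ be an open set on which $u=\operatorname{conv}E$ is finite and differentiable. Then there is a dense open set $\Omega_0\subset\Omega$ with the following properties.*

(i) *On $\Omega_0$, the function $u$ is of class $\mathcal C^{\min(r,3)}$, and $D^2u$ has locally constant rank.*

(ii) *If also $r\ge4$, the distributions $\partial_\xi^4u$, $|\xi|=1$, are locally uniformly bounded above on $\Omega_0$. The third derivatives of $u$ have locally bounded variation there, and*

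$$
u\in W^{s,p}_{\rm loc}(\Omega_0)\qquad\text{for }1\le p<\infty,\quad s<3+1/p.
$$

*Proof.* It suffices to find a nonempty open set with these properties in each ball $B\subset\Omega$. We keep the preceding notation.

Since $\ell_t(x'')$ is differentiable in $t\in T'$, the minimizer in (3.1) is $x'=-\nabla_t\ell_t(x'')$. By Lemma 3.1, the $C^1$ map $t\mapsto-\nabla_t\ell_t(0)$ takes $T'$ onto the nonempty open set

$$
\{x':(x',0)\in B,\ \nabla'u(x',0)\in T'\}.
$$

Its Jacobian therefore cannot vanish identically. Choose $t_1\in T'$ at which $D_t^2\ell_t(0)$ is negative definite, and put $x_1=(-\nabla_t\ell_{t_1}(0),0)\in B$.

Near $x_1$, the continuous function $t(x)=\nabla'u(x)$ solves $x'+\nabla_t\ell_t(x'')=0$. By the implicit function theorem, it is a submersion of class $\mathcal C^{\gamma-1}$. Thus $\nabla u(x)=\nabla L^{t(x)}$ is of class $\mathcal C^{\gamma-1}$ and has rank $k$. This proves (i).

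Let $r\ge4$, and let $G(x,t)$ be the mollification of $L^t(x)$ in $t$, at scale $\varepsilon$. For $x$ near $x_1$, let $u_\varepsilon(x)$ be the maximum of $G(x,\cdot)$ over a small fixed ball around $t_1$. For small $\varepsilon$, the maximizer is interior and $D_t^2G$ is uniformly negative definite. Hence $u_\varepsilon$ is smooth, and $u_\varepsilon\to u$ uniformly near $x_1$.

Along a line $x+h\xi$ with $|\xi|=1$, let $t(h)$ be the maximizer and put $w=(\xi,\dot t)$. By Lemma 3.4, $\dot t$ and $\ddot t$ are bounded independently of $\varepsilon$. The identities $\nabla_tG=0$ and $D^2G[w,(0,\cdot)]=0$ give $\partial_\xi^3u_\varepsilon=D^3G[w,w,w]$. Since $G$ is affine in $x$, one more differentiation yields

$$
\partial_\xi^4u_\varepsilon=D_t^4G[\dot t,\dot t,\dot t,\dot t]+4D_xD_t^3G[\xi,\dot t,\dot t,\dot t]+3D^3G[w,w,\dot w].
$$

The first term is bounded above by (3.4). The other two are bounded because $t\mapsto L^t$ is locally $C^{2,1}$. Letting $\varepsilon\to0$, we get $\partial_\xi^4u\le C$ near $x_1$.

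Each $\partial_\xi^4u$ is therefore a measure, and by polarization so is every fourth derivative. A third derivative $f$ of $u$ is thus locally bounded and of locally bounded variation. It satisfies $\int|f(x+h)-f(x)|^p\,dx\le C|h|$ locally, so $f\in W^{\theta,p}_{\rm loc}$ for $\theta<1/p$. □

Differentiability is automatic in the usual applications.

**Corollary 3.1.** *The conclusions of Theorem 3.1 hold in each of the following cases.*

(a) *$E$ satisfies (2.1) and is of class $\mathcal C^r$ on a neighborhood of $\operatorname{dom}(E)^*$, with $r>2$ and $r\ge n$. Here $\Omega$ is the interior of $\{u<\infty\}$.*

(b) *$\Omega$ is a bounded convex domain with boundary of class $\mathcal C^r$, and $E$ equals a function $\varphi\in\mathcal C^r(\partial\Omega)$ on $\partial\Omega$ and $\infty$ elsewhere, with $r>2$ and $r\ge n-1$.*

*Proof.* Hypothesis (2.3) holds with $m=n$ in (a) and with $m=n-1$ in (b). Differentiability of $u$ on $\Omega$ follows from [9, Theorem 3.2] and [9, Remark 3.3], respectively. □

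When $\Omega$ is strictly convex, the function $u$ in (b) is the convex solution of $\det D^2u=0$ with boundary values $\varphi$.

**Corollary 3.2.** *Let $\mathcal M\subset\mathbf R^{n+1}$ be a compact submanifold without boundary, not contained in a hyperplane. Suppose that $\mathcal M$ is either a hypersurface of class $\mathcal C^{\max(n,3)}$, or of class $C^\infty$ and of any codimension. Then the boundary of $\operatorname{conv}\mathcal M$ is locally $C^{2,1}$ on a dense relatively open subset.*

*Proof.* Locally and after a rotation, the boundary is the graph of $u=\operatorname{conv}E$, where $E(x)=\min\{h:(x,h)\in\mathcal M\}$. The charts of $\mathcal M$ satisfy (2.3). If two affine minorants $L\ne\tilde L$ touch $u$ at $x$, then both their graphs are tangent to $\mathcal M$ at every point used in an optimal combination for $x$.

For a hypersurface this is impossible. In the $C^\infty$ case, let $Y:\mathcal M\to\mathbf R^n$ be the projection, and consider the smooth map

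$$
S^n\times\mathcal M^{n+1}\to\mathbf R^n,\qquad(\mu,z)\mapsto\sum_{i=0}^n\mu_i^2\,Y(z_i).
$$

At an optimal combination for $x$, its composition with $L-\tilde L$ has zero differential, so $x$ is a critical value. By Sard's theorem, the critical values form a compact null set. Theorem 3.1 applies on the complement. □

## 4. OPTIMALITY OF THE EXPONENTS

The exponent in (1.1) cannot exceed $r$, since $E$ may itself be convex. Two constructions account for the other restrictions. The first shows that neither conclusion of Theorem 3.1 improves for $C^\infty$ data.

**Theorem 4.1.** *For $n\ge2$, there is a superlinear $E\in C^\infty(\mathbf R^n)$ such that, on every nonempty open subset of the unit ball, $\operatorname{conv}E$ is neither $C^3$ nor in any of the spaces $W^{3+1/p,p}$, $1\le p<\infty$.*

*Proof.* Let $\chi:\mathbf R\to[-1,1]$ be smooth and $1$-periodic, with $\chi=1$ on $[0,\frac14]$ and $\chi=-1$ on $[\frac12,\frac34]$. Let $(q_k)_{k\ge1}$ enumerate the rationals, and put $\varepsilon_k=4^{-k^2-1}$. Define

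$$
E_0(x)=x_1^2+\sum_k\varepsilon_k\,\chi(4^kx_2)\sin^3(x_1-q_k),\qquad
U(t)=t^2-\sum_k\varepsilon_k|\sin(t-q_k)|^3.
$$

Then $E_0$ is $C^\infty$ and $E_0(x)\ge U(x_1)$. Also $U''\ge2-3\sum\varepsilon_k>0$.

Every sequence of signs has the form $(\chi(4^kz))_{k\ge1}$: take $z=\sum a_k4^{-k-1}$ with suitable $a_k\in\{0,2\}$. So for each $x_1$ there is $z$ such that $E_0(x)=U(x_1)$ whenever $x_2\in z+\mathbf Z$.

Obtain $E$ by adding to $E_0$ a smooth nonnegative superlinear function vanishing for $|x|\le2$. Each point of the unit ball lies on a unit segment in the $x_2$ direction at whose ends $E=U(x_1)$. Hence $\operatorname{conv}E=U(x_1)$ on that ball.

The series for $U'''$ converges uniformly, and at $q_k$ exactly one of its terms has a jump. Thus $U'''$ jumps at every rational. Finally, a function with a jump does not belong to $W^{1/p,p}$. □

The second construction shows that nothing at all is gained below the threshold. It follows the idea of Whitney's counterexample to Sard's theorem [17]. Representations of convex functions through smooth families were studied by Yomdin [19].

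**Theorem 4.2.** *Let $2<r<n$, and let $U\in C^{1,1}_{\rm loc}(\mathbf R)$ satisfy $0\le U''\le1$. There is a superlinear $E\in\mathcal C^r(\mathbf R^n)$ such that*

$$
(\operatorname{conv}E)(x)=U(x_1)\qquad\text{on }[0,1]\times[-1,1]^{n-1}.
$$

*In particular, $\operatorname{conv}E$ may fail to be $C^2$ on every nonempty open subset of this box.*

*Proof.* Increasing $r$ slightly, we may assume that it is not an integer. Put $c=n-1$ and $\theta=2^{-c/(r-1)}<\frac12$. Let $\mathcal Z\subset[0,1]^c$ be the Cantor set obtained by repeatedly keeping the $2^c$ corner cubes of ratio $\theta$.

Each $z\in\mathcal Z$ has an address $(a_k)_{k\ge1}$ with $0\le a_k<2^c$, and $s(z)=\sum a_k2^{-ck}$ maps $\mathcal Z$ onto $[0,1]$. If the addresses of $z$ and $\tilde z$ first differ in place $k$, then

$$
|z-\tilde z|\ge(1-2\theta)\theta^{k-1},\qquad|s(z)-s(\tilde z)|\le\theta^{(r-1)(k-1)}.
$$

Consequently, on the compact set

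$$
\mathcal K=\{(s(z),z+w):z\in\mathcal Z,\ w\in\{-2,1\}^c\}
$$

we have $|y_1-\tilde y_1|\le C|y-\tilde y|^{r-1}$.

To each $y\in\mathcal K$ attach the polynomial

$$
P_y(x)=U(y_1)+U'(y_1)(x_1-y_1)+\tfrac12(x_1-y_1)^2\ge U(x_1).
$$

The difference $P_y-P_{\tilde y}$ is affine. Its gradient is $O(|y_1-\tilde y_1|)=O(|y-\tilde y|^{r-1})$, and its value at $y$ is $O(|y_1-\tilde y_1|^2)=O(|y-\tilde y|^r)$. Whitney's extension theorem [15, Chapter VI] therefore gives a bounded $E_1\in\mathcal C^r(\mathbf R^n)$ with

$$
|E_1(x)-P_y(x)|\le C|x-y|^r,\qquad x\in\mathbf R^n,\ y\in\mathcal K.
$$

Let $\Delta$ be the regularized distance to $\mathcal K$ [15, Chapter VI]. It is comparable to $\operatorname{dist}(\cdot,\mathcal K)$, and $|D^j\Delta|\le C_j\Delta^{1-j}$ off $\mathcal K$, so $\Delta^r\in\mathcal C^r$. For large $C'$, the superlinear function $E=E_1+C'\Delta^r$ satisfies $E\ge U(x_1)$, with equality on $\mathcal K$. Since $z+[-2,1]^c\supset[-1,1]^c$, each point of the box is a convex combination of points of $\mathcal K$ with the same first coordinate. This proves the formula.

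For the last assertion, take $U''$ to be the indicator function of a set which, like its complement, has positive measure in every interval. □

*Remark 4.1.* Both examples transfer to the Dirichlet problem. Take the function $E$ constructed in $n-1$ variables, regard it as independent of $x_n$, and restrict it to a large sphere in $\mathbf R^n$. Using chords parallel to the $x_n$-axis, one sees that the solution equals $U(x_1)$ on an open set. Thus the regularity in Corollary 3.1(b) is optimal for $n\ge3$, and the condition $r\ge n-1$ is optimal for $n\ge4$. □

*Remark 4.2.* The exceptional set can have positive measure, even for $n=1$ and $E\in C^\infty$. Let $\beta$ be smooth and equal to $(t^2-1)^2$ on $[-2,2]$, with $\beta''\ge0$ for $|t|\ge2$ and $\beta''=0$ for $|t|\ge3$. Take a Cantor set in $[0,1]$ of measure close to $1$, and let $a_k$ map its $k$th gap affinely onto $(-3,3)$. Put

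$$
E=h+\sum_k\varepsilon_k\,\beta\circ a_k,
$$

where $h$ is smooth, convex, superlinear and zero on $[0,1]$, and the $\varepsilon_k>0$ decrease so fast that $E$ is smooth.

Replacing $\beta$ by $\operatorname{conv}\beta$ gives a convex minorant of $E$. It equals $E$ except on the middle thirds of the gaps, where it is affine, so it is $\operatorname{conv}E$. Its second derivative jumps in every gap. Hence it is not $C^2$ near any point of the Cantor set. Adding $x_2^2+\dots+x_n^2$ gives an example in any dimension. □

## 5. ALMOST EVERY QUADRATIC PERTURBATION

Rabier and Griewank [14] studied phase decompositions for generic smooth potentials. We show here that the pathologies of §4 disappear for almost every member of a finite-dimensional family, with no condition relating $r$ to $n$. The use of Alexandrov's theorem to obtain nondegeneracy is borrowed from [8].

**Theorem 5.1.** *Let $E$ be of class $\mathcal C^r$, $r>2$, on the interior $\mathbf D$ of its domain. Let $\mathcal Q$ be an open convex set of quadratic forms such that, for each $Q\in\mathcal Q$, the function $E+Q$ satisfies (2.1) and $\operatorname{dom}(E+Q)^*\subset\mathbf D$. Let $\Omega$ be the interior of the convex hull of the domain of $E$.*

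*Then, for almost every $Q\in\mathcal Q$, there is an open set of full measure in $\Omega$ on which $u_Q=\operatorname{conv}(E+Q)$ is of class $\mathcal C^r$. At each point of this set, the tangent affine function touches $E+Q$ exactly at the vertices of a simplex, so the optimal combination is unique.*

*Proof.* Call $(x,Q)$ *regular* if there is an affine $L\le E+Q$ such that $E+Q-L$ vanishes exactly at affinely independent points $y_0,\dots,y_d$, its Hessians $A_i$ at these points are positive definite, and $x=\sum\lambda_iy_i$ is a convex combination with all $\lambda_i>0$.

At a regular pair, consider the following system in $(L,\lambda,y)$:

$$
(E+Q-L)(y_i)=0,\qquad\nabla(E+Q-L)(y_i)=0,\qquad\sum\lambda_i=1,\qquad\sum\lambda_iy_i=x.
$$

An element $(\dot L,\dot\lambda,\xi)$ of the kernel of its linearization satisfies

$$
\dot L(y_i)=0,\qquad A_i\xi_i=\nabla\dot L,\qquad\sum\dot\lambda_i=0,\qquad\sum(\dot\lambda_iy_i+\lambda_i\xi_i)=0.
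$$

Taking the scalar product of the last equation with $\nabla\dot L$ gives $\sum\lambda_i\,\xi_i\cdot A_i\xi_i=0$, so the kernel is trivial. The solution therefore continues to nearby $(x,Q)$ as a $\mathcal C^{r-1}$ function.

The continued function $E+Q-L$ is strictly convex near each $y_i$. It is positive away from these points by (2.1), since the growth is locally uniform in $Q$. Hence the regular pairs form an open set, on which $\nabla u_Q=\nabla L$ is of class $\mathcal C^{r-1}$. By Fubini's theorem, it remains to fix $x\in\Omega$ and show that $(x,Q)$ is regular for almost every $Q$.

The function $Q\mapsto u_Q(x)$ is concave, so by Alexandrov's theorem it has a second order expansion at almost every $Q$. Fix such a $Q$ and an affine minorant $L$ touching $u_Q$ at $x$. Choose an optimal combination with positive weights and affinely independent points, written as a measure $\nu_0=\sum_{i=0}^d\lambda_i\delta_{y_i}$. Let $\Pi$ be the affine hull of the $y_i$, and $V$ its direction space. Let $\beta_i$ be affine functions with $\beta_i(y_j)=\delta_{ij}$, and put $A_i=D^2(E+Q)(y_i)\ge0$.

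The differential of $Q\mapsto u_Q(x)$ is $q\mapsto\int q\,d\nu_0$. Thus, for every finitely supported probability measure $\nu$ with barycenter $x$ and all small $|\varepsilon|$,

$$
\int(E+Q-L)\,d\nu+\varepsilon\int q\,d(\nu-\nu_0)\ge-C_q\varepsilon^2.\tag{5.1}
$$

This holds for every polynomial $q$ of degree at most two, since $\nu-\nu_0$ annihilates affine functions. We draw two consequences.

First, $E+Q-L$ has no zero in $\Pi$ other than the $y_i$. Indeed, if $y\in\Pi$ is a zero, use $\nu=\nu_0+\eta(\delta_y-\sum\beta_i(y)\delta_{y_i})$ in (5.1), with $\eta>0$ small. It follows that $q(y)=\sum\beta_i(y)q(y_i)$. The choice $q=\beta_i^2$ gives $\beta_i(y)\in\{0,1\}$, so $y$ is a vertex.

Second, $\ker A_i\cap V=\{0\}$, and $\nu_0$ is a nondegenerate critical point of

$$
J_Q=\sum\lambda_i(E+Q)(y_i)
$$

on the manifold of representations of $x$ by $d+1$ affinely independent points of $\mathbf D$ with positive weights. To see this, note that the Hessian of $J_Q$ at $\nu_0$ is $\sum\lambda_i\,\xi_i\cdot A_i\xi_i$. Let $(\dot\lambda,\xi)$ be a tangent vector with $A_i\xi_i=0$ for all $i$, and let $\nu_h$ be a curve with this velocity. The first term of (5.1) is $o(h^2)$ along it. Taking $\varepsilon$ to be an arbitrary multiple of $h$, we obtain

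$$
\sum_i\bigl(\dot\lambda_iq(y_i)+\lambda_i\nabla q(y_i)\cdot\xi_i\bigr)=0.\tag{5.2}
$$

For $\zeta\in\ker A_i\cap V$, there is such a tangent vector with $\xi_i=\zeta$ and $\xi_j=0$ for $j\ne i$. Then (5.2) with $q(y)=\beta_i(y)\,\zeta\cdot(y-y_i)$ gives $\zeta=0$. For a general tangent vector with $A_i\xi_i=0$, use $q=\beta_i\ell$, where $\ell$ is any affine function vanishing on $\Pi$. This gives $\xi_i\in V$, hence $\xi=0$ and $\dot\lambda=0$.

If $d=n$, these two facts say that $(x,Q)$ is regular. Let $d<n$. By the implicit function theorem, the nondegenerate critical points of the functions $J_Q$ lie on countably many locally unique $C^1$ branches $\nu(Q)$. On the domain of one branch, consider the nonvanishing $C^1$ vector field

$$
Q\mapsto q_Q=\operatorname{dist}(\cdot,V(Q))^2.
$$

The form $q_Q$ differs from $\operatorname{dist}(\cdot,\Pi(Q))^2$ by an affine function, so $\nu(Q)$ remains critical for $J_{Q+\tau q_Q}$. The integral curves are therefore segments on which $\nu$ is constant.

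Consider the measurable set of those $Q$ at which the second order expansion exists, $\nu(Q)$ is optimal, and $(x,Q)$ is not regular. For $Q$ in this set, the two facts above show that $(x,Q+\tau q_Q)$ is regular for $\tau>0$. Hence the set meets each integral curve at most once, and it is null by Fubini's theorem in flow coordinates. There are countably many branches, so the proof is complete. □

*Remark 5.1.* Theorem 5.1 applies to every superlinear $E\in\mathcal C^r(\mathbf R^n)$, $r>2$, with $\mathcal Q$ the cone of positive definite forms. It also applies to the mixing term $\sum x_i\log x_i$ on a simplex, with $\mathcal Q$ the space of all quadratic forms. For the resulting Flory–Huggins energies, it gives the Gibbs phase rule at almost every composition, for almost every interaction matrix. □
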